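# A Hodges–Lehmann theorem for the median heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median heuristic is the default bandwidth of the kernel two-sample test. It is reputed to be safe, but its known guarantees are confined to particular models. We determine how safe it is over all distributions on $\mathbb R^d$. Against a shift, the least efficiency of the Gaussian MMD test, relative to the test that compares sample means, is of exact order $d^{-1/2}$. The loss comes from a single feature of the kernel. It occurs for Student distributions and not for log-concave ones; for Bahadur efficiency, this last statement is equivalent to the thin-shell theorem. We then show that the loss disappears if one tests the angle between the mean embeddings instead of their distance. The resulting test uses the same Gram matrix and remains consistent. Its efficiency is bounded below over all distributions in all dimensions, and it attains the minimax sample size for every covariance matrix. In high dimension its least efficiency is exactly $1/(2\mathrm e)$.

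## 1. Introduction

A kernel two-sample test maps each sample to its mean in a reproducing kernel Hilbert space and rejects when the two means are far apart. Their distance is the maximum mean discrepancy (MMD; Gretton et al., 2012). The kernel is most often Gaussian, and the power depends on its bandwidth. The usual choice is the *median heuristic*, which takes the bandwidth proportional to the median distance between observations.

Garreau et al. (2017) proved a central limit theorem for this bandwidth and examined it on two univariate Gaussian scenarios, a change in mean and a change in variance. They asked why the heuristic is safe, and suspected that it often errs by being too large. The available answers depend on a model. Ramdas et al. (2015) showed that, against shifts, the MMD test matches the mean test of Chen and Qin (2010). They assume a high-dimensional factor model with eight moments, and a bandwidth of larger order than the median. Yan and Zhang (2023) and Gao and Shao (2023) treat bandwidths of the order of the median, under moment and dependence conditions. Against small-scale perturbations of a density, the bandwidth has to shrink (Li and Yuan, 2019).

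There is a classical way to make the word "safe" precise. Hodges and Lehmann (1956) proved that, against a shift, the efficiency of the Wilcoxon test relative to the $t$-test is at least $0.864$ whatever the distribution. Chernoff and Savage (1958) obtained the bound $1$ for normal scores. Deb et al. (2021) give multivariate versions for optimal transport ranks over structured families of distributions. To our knowledge, no such bound was known for the median heuristic, even on the line.

Our aim is to prove one. We obtain three results.

- For the MMD test, we find the order of the least efficiency in each dimension, and we characterize the distributions on which it is small.
- We remove the dependence on the dimension by testing the angle between the embeddings. This holds for every distribution, and we find the sharp constant in high dimension.
- We give finite-sample guarantees for the permutation tests with the empirical median. They need no condition on the median or on the ratio of the sample sizes.

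Section 2 defines the tests and their efficiencies. Section 3 states the main results, and Section 4 applies them to light and heavy tails. The main text contains sketches, and full proofs are in the Appendix.

## 2. Setting

A prime denotes an independent copy. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Hilbert–Schmidt norms. A level $\alpha\in(0,1)$ and a power $\beta\in(\alpha,1)$ are fixed throughout. The positive constants $c,C$, and those hidden in $\asymp$, depend **only on $\alpha$ and $\beta$**.

We observe independent samples $X_1,\dots,X_{n_1}\sim P$ and $Y_1,\dots,Y_{n_2}\sim Q$ in $\mathbb R^d$. We set $n=\min(n_1,n_2)$ and $n_e=n_1n_2/(n_1+n_2)$. The covariance matrix of $P$ is $\Sigma$. It is assumed to exist only in statements that involve it or the mean test.

### 2.1 Median heuristic

Let $k_\gamma(x,y)=\exp(-\gamma|x-y|^2/2)$ be the Gaussian kernel with bandwidth $\nu=\gamma^{-1/2}$, and let $k_\infty(x,y)=\mathbf 1_{x=y}$. Let $H$ be the least $t$ such that at least half of the squared pairwise distances in the pooled sample are at most $t$. Following Garreau et al. (2017), the median heuristic is $\nu^2=H/2$, that is, $\hat\gamma=2/H$.

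**Assumption 2.1 (Identifiable median).** The variable $|X-X'|^2$ has a unique median $m$, and $m>0$.

This assumption is in force in all asymptotic statements. It is not used in Theorem 3.3. By default $\gamma=2/m$ and $k=k_\gamma$, with Hilbert space $\mathcal H$ and mean embedding $\mu_P=\mathbb E\,k(X,\cdot)$. Since $k(X,X')\ge1/\mathrm e$ with probability at least $1/2$,
$$a:=\|\mu_P\|^2=\mathbb E\,k(X,X')\ge\frac1{2\mathrm e}.\tag{1}$$

### 2.2 Four tests

The *MMD test* uses the usual unbiased estimate of $\|\mu_P-\mu_Q\|^2$. The *mean test* uses the same statistic with the linear kernel (Chen and Qin, 2010). For $d=1$ it is asymptotically the $t$-test.

For $z=(x,y)$ and $z'=(x',y')$, put
$$D_\gamma(z,z')=k_\gamma(x,x')k_\gamma(y,y')-k_\gamma(x,y')k_\gamma(x',y).$$
The *angular test* uses the average of $D_\gamma((X_i,Y_j),(X_{i'},Y_{j'}))$ over $i\ne i'$ and $j\neq j'$. This is an unbiased estimate of
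$$\|\mu_P\|^2\|\mu_Q\|^2-\langle\mu_P,\mu_Q\rangle^2 .$$
For finite $\gamma$, this quantity vanishes only if the two characteristic functions are proportional, that is, only if $P=Q$.

Let $\bar K_X,\bar K_Y$ be the off-diagonal averages of the kernel within each sample, and let $K_{ij}=k_\gamma(X_i,Y_j)$. The angular statistic equals
$$\bar K_X\bar K_Y-\frac{(\sum_{i,j}K_{ij})^2-\sum_i(\sum_jK_{ij})^2-\sum_j(\sum_iK_{ij})^2+\sum_{i,j}K_{ij}^2}{n_1(n_1-1)n_2(n_2-1)},\tag{2}$$
so it is computed in quadratic time. Finally, the *radial test* uses $|\bar K_X-\bar K_Y|$.

The kernel tests are run with $\hat\gamma$ unless we say otherwise. Each test rejects when its statistic exceeds the $(1-\alpha)$-quantile of its permutation distribution, and so has level $\alpha$.

*Remark 2.1.* The angle between embeddings underlies the Cauchy–Schwarz divergence (Jenssen et al., 2006). A radial statistic is one component of the test of Song and Chen (2020). We do not claim either quantity as new; our contribution is the efficiency theory.

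### 2.3 Efficiency

A *path* is a family $(Q_\theta)_{\theta\geq0}$ with $Q_0=P$ and characteristic functions $\varphi_\theta$, such that $(\varphi_\theta-\varphi_0)/\theta$ converges pointwise as $\theta\to0$ and is bounded by a multiple of $1+|\omega|^2$. Then
$$\delta=\lim_{\theta\to0}(\mu_{Q_\theta}-\mu_P)/\theta$$
exists in $\mathcal H$, and we assume $\delta\neq0$. Our main example is the *shift*, where $Q_\theta$ is the law of $X+\theta v$ for a unit vector $v$. Adding independent $\mathcal N(0,\theta I)$ noise is another.

Take $Q=Q_{h/\sqrt{n_e}}$ and let $n\to\infty$, with $n_1/n_2$ converging in $(0,\infty)$. The *cost* of a test is the infimum of the values $h^2$ for which the lower limit of its power is at least $\beta$. Ratios of costs are thus ratios of sample sizes.

Let $\Gamma$ be the covariance operator of $k(X,\cdot)$. Let $\Pi^\circ$ be the orthogonal projection onto $\mu_P^\perp$, and let $\Gamma^\circ=\Pi^\circ\Gamma\Pi^\circ$.

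**Proposition 2.1 (Cost of a test).** *Let $\Pi=I$, $\Pi^\circ$ and $I-\Pi^\circ$ for the MMD, angular and radial tests respectively. If $\Pi\delta\ne0$, then*
$$\mathrm{cost}\asymp\|\Pi\Gamma\Pi\|_{\rm F}\,/\,\|\Pi\delta\|^2 .$$
*Along any sequence of problems with $\|\Pi\Gamma\Pi\|_{\rm op}/\|\Pi\Gamma\Pi\|_{\rm F}\to0$, the ratio of the two sides tends to $\sqrt2\,(\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta))$. The same holds with a deterministic bandwidth. It also holds for the mean test against a shift, with $\Sigma$ and $v$ in place of $\Pi\Gamma\Pi$ and $\Pi\delta$.*

The underlying limit law is classical for a fixed kernel (Gregory, 1977). Against a shift, we define
$$\mathrm{eff}=\frac{\text{cost of the mean test}}{\text{cost of the test}},\qquad \mathrm{eff}^{B}=\|\Sigma\|_{\rm op}\frac{\|\Pi\delta\|^2}{\|\Pi\Gamma\Pi\|_{\rm op}} .$$
The first is the Pitman efficiency. The second is the ratio, for small shifts, of the approximate Bahadur slopes used by Garreau et al. (2017). All our statements hold for every direction $v$.

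## 3. Main results

### 3.1 Signal and noise

The next two lemmas hold for every $P$ and every $\gamma\in(0,\infty)$, with $a=\mathbb E\,k_\gamma(X,X')$.

**Lemma 3.1 (Signal).** *For a shift, $\langle\delta,\mu_P\rangle=0$ and $\gamma a^3/3\le\|\delta\|^2\le\gamma a$. Moreover,*
$$\|\delta\|^2\ge\frac{\gamma a^2}{a+4\sqrt a\,\gamma\|\Sigma\|_{\rm op}} .$$

By (1), the median heuristic therefore gives $\|\delta\|^2\asymp\gamma$, and the projection $\Pi^\circ$ loses none of this signal. To describe the noise, we introduce the *radial feature* and its variance:
$$w=k(\mathbb EX,\cdot),\qquad V=\operatorname{Var}w(X).$$

**Lemma 3.2 (Noise).** *Let $\|\cdot\|$ be either $\|\cdot\|_{\rm op}$ or $\|\cdot\|_{\rm F}$.*

*(i) $V\le\|\Gamma\|\le V+\gamma\|\Sigma\|$, and $\|\Gamma\|\le\min(\sqrt a,\ \gamma\operatorname{tr}\Sigma)$.*

*(ii) $\|\Gamma^\circ\|\le\gamma\|\Sigma\|/a$.*

*(iii) If $\Gamma_{\gamma'}$ is the covariance operator for $\gamma'\le\gamma$, then $\|\Gamma^\circ\|_{\rm F}/\gamma\le\|\Gamma_{\gamma'}\|_{\rm F}/(a\gamma')$.*

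*Proof (sketch).* The main point is the identity
$$D_\gamma(z,z')=\gamma\,\langle x-y,\,x'-y'\rangle\,W_\gamma(z,z').\tag{3}$$
Here $W_\gamma$ is a positive semi-definite kernel with values in $(0,1]$ that is non-increasing in $\gamma$. The inner product in (3) is the kernel of the mean test. Thus the angular statistic is the mean statistic with damped terms, and the damping cannot increase either norm. See Appendix B.

### 3.2 The MMD test

**Theorem 3.1 (Least efficiency of the median heuristic).** *For every $d$ and every $P$,*
$$\min(1,\mathrm{eff}_{\rm MMD})\asymp\min\Big(1,\frac{\|\Sigma\|_{\rm F}}{mV}\Big),\qquad\min(1,\mathrm{eff}^B_{\rm MMD})\asymp\min\Big(1,\frac{\|\Sigma\|_{\rm op}}{mV}\Big).$$
*Furthermore,*
$$\mathrm{eff}_{\rm MMD}\ge c\,\frac{\|\Sigma\|_{\rm F}}{\operatorname{tr}\Sigma}\ge\frac c{\sqrt d},\qquad\mathrm{eff}^B_{\rm MMD}\ge\frac1{2\mathrm e(d+4)},$$
*and the orders $d^{-1/2}$ and $d^{-1}$ are attained.*

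The median heuristic is therefore safe in every fixed dimension. As the dimension grows, it stays safe exactly when the variance of the single feature $w$ is small enough.

### 3.3 The angular test

We call a sequence of distributions *high-dimensional* if
$$\|\Sigma\|_{\rm op}/\|\Sigma\|_{\rm F}\to0.\tag{4}$$
This is equivalent to the condition $\operatorname{tr}\Sigma^4=o((\operatorname{tr}\Sigma^2)^2)$ of Chen and Qin (2010).

**Theorem 3.2 (Dimension-free Hodges–Lehmann theorem).**

*(i) For every $d$ and every $P$,*
$$\mathrm{eff}_{\rm ang}\ge c,\qquad\mathrm{eff}^B_{\rm ang}\ge\max\big(1/52,\ \mathrm{eff}^B_{\rm MMD}\big).$$

*(ii) Along every sequence satisfying (4),*
$$\liminf\,\mathrm{eff}_{\rm ang}\ge\frac1{2\mathrm e},$$
*and equality holds for some such sequence.*

*(iii) Against a shift of any $P$, with or without moments, the cost of the angular test is at most $C$ times that of the MMD test with any deterministic bandwidth $\nu\ge\sqrt{m/2}$.*

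*(iv) Consider the test that rejects when the angular or the radial test rejects at level $\alpha/2$. It satisfies the first bound of (i) and the bound of (iii). Along every path, its cost is at most $C$ times that of the MMD test with the median heuristic.*

*Proof (sketch).* Parts (i), (iii) and (iv) combine Proposition 2.1 with the two lemmas. For (ii), eigenvalue interlacing shows that the factor $1/a$ in Lemma 3.2(ii) affects only one eigenvalue, which is negligible under (4). The efficiency is then at least $a-o(1)$. See Appendix C.

Some remarks are in order.

- In the constant $1/(2\mathrm e)$, the factor $1/2$ is the level of the quantile and $1/\mathrm e$ is the value of the kernel there. The same proof gives $1/(2\sqrt{\mathrm e})$ for the convention $\nu^2=H$.
- Part (iii) says that, for the angular test against shifts, the median bandwidth can only be too large. It cannot be extended to smaller bandwidths. Indeed, if $P$ has an atom, Lemma 3.1 shows that the cost of the MMD test tends to $0$ with $\nu$.
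- Part (iv) says that the correction costs at most a constant factor against any local alternative.

### 3.4 Finite samples

Efficiencies let $n\to\infty$ for a fixed distribution. The next result is uniform, and allows $d\gg n$.

**Theorem 3.3 (Sample size).** *Let $P$ be any distribution on $\mathbb R^d$, and let $Q$ be its translate by $\Delta\ne0$. Let $\rho$ be the radius of a ball of $P$-mass at least $3/4$. With the empirical median heuristic, the power is at least $\beta$*

*(i) for both the MMD test and the angular test, if $n\ge C(1+\rho^2/|\Delta|^2)$;*

*(ii) for the angular test, if $n\ge C(1+\|\Sigma\|_{\rm F}/|\Delta|^2)$.*

*Proof (sketch).* Without assumptions, $H$ need not concentrate, so we control all bandwidths at once. By (3), the functions involved are monotone in $\gamma$, and this uniformity costs only a constant. See Appendix D.

- Part (i) requires no moment. A quarter of the mass may lie anywhere.
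- Part (ii) is optimal for every $\Sigma$, among all tests. Take Gaussian data, and let $\sigma_i$ be the eigenvalues of $\Sigma$. Shift the smaller sample by $\pm|\Delta|\sigma_i/\|\Sigma\|_{\rm F}$ along the eigenvectors, with independent uniform signs. The likelihood ratio has second moment
$$\prod_i\cosh\frac{n|\Delta|^2\sigma_i}{\|\Sigma\|_{\rm F}^2}\le\exp\frac{n^2|\Delta|^4}{2\|\Sigma\|_{\rm F}^2}.$$
Hence $n\ge c\|\Sigma\|_{\rm F}/|\Delta|^2$ is necessary to detect all shifts of length $|\Delta|$. This lower bound is standard; see Blanchard and Fermanian (2023).
- For arbitrary $P$ and $Q$, the proof shows that (2) converges to its mean uniformly in $\gamma$ and that its threshold tends to $0$. The angular test is therefore consistent against every fixed $P\ne Q$ for which $H$ stays away from $0$.

## 4. Light and heavy tails

**Log-concave distributions.** The thin-shell theorem of Klartag and Lehec (2025) states that
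$$\operatorname{Var}|Z|^2\le C_0\,d\tag{5}$$
for every centered log-concave $Z\in\mathbb R^d$ with identity covariance, where $C_0$ is universal.

**Proposition 4.1 (Safety and thin shells).** *For every log-concave $P$ in every dimension, $\mathrm{eff}_{\rm MMD}\ge c$ and $\mathrm{eff}^B_{\rm MMD}\ge c$. The second bound is equivalent to (5).*

We deduce the bounds from (5), so this is not a new proof of (5).

**Scale mixtures.** Fix a random variable $R>0$ with $\mathbb ER^2<\infty$. Let $X=RZ$, where $Z$ is independent of $R$ and runs through centered log-concave vectors satisfying (4). This includes multivariate Student distributions with a fixed number of degrees of freedom larger than two.

**Proposition 4.2 (A Chernoff–Savage theorem).** *If $R$ is constant, then $\mathrm{eff}_{\rm ang}\to1$. Otherwise*
$$\liminf\,\mathrm{eff}_{\rm ang}>1,$$
*whereas $\mathrm{eff}_{\rm MMD}$ and $\mathrm{eff}^B_{\rm MMD}$ tend to $0$ at the exact orders $\|\Sigma\|_{\rm F}/\operatorname{tr}\Sigma$ and $\|\Sigma\|_{\rm op}/\operatorname{tr}\Sigma$, with constants depending on the law of $R$.*

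For spherical Student data, the usual test thus needs of order $\sqrt d$ times as many observations as the mean test, while the angular test needs strictly fewer. In particular, the equivalence found by Ramdas et al. (2015) does not extend to the median heuristic on elliptical data.

The mechanism is related to an observation of El Karoui (2010): fluctuating norms rescale the rows and columns of a Gaussian Gram matrix. This rescaling factors out of the $2\times2$ minors $D_\gamma$, but not out of the sums that define the MMD.

## 5. Conclusion and future directions

Against shifts, the median heuristic is safe because it keeps the mean embedding away from zero, which guarantees a signal for every distribution. The only obstacle to a dimension-free guarantee is noise in the length of the embedding, and testing angle and length separately removes it.

Several questions remain. We do not claim that the constants $1/52$ and $1/(2\mathrm e(d+4))$ are sharp, and we do not know the exact least efficiency on the line. Identity (3) uses the Gaussian kernel, so other kernels need a different argument. Finally, Proposition 4.2 suggests looking for the largest class of distributions on which the angular test beats the mean test.

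# Appendix

Appendix A proves Proposition 2.1, and Appendix B proves the two lemmas. The efficiency theorems are proved in Appendix C, the finite-sample theorem in Appendix D, and the results of Section 4 in Appendix E.

## A. Proof of Proposition 2.1

**Step 1: The limiting power.** The map $k_\gamma(x,\cdot)\mapsto\mathrm e^{i\langle\cdot,x\rangle}$ embeds $\mathcal H$ isometrically in $L^2(\mathcal N(0,\gamma I))$. It sends mean embeddings to characteristic functions.

Since $Q_\theta\to P$ weakly, the empirical distribution function of the squared distances converges in probability to that of $|X-X'|^2$ at continuity points. Assumption 2.1 gives $\hat\gamma\to\gamma$ in probability. The density of $\mathcal N(0,\hat\gamma I)$ with respect to $\mathcal N(0,2\gamma I)$ then converges uniformly, in probability. It is therefore enough to study the two empirical characteristic functions $u_1,u_2$ in the fixed space $L^2(\mathcal N(0,2\gamma I))$.

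There, $u_1$ and $u_2$ are means of independent unit vectors whose covariance operators converge in trace norm. Let $G$ be a centered Gaussian element with covariance $\Gamma$. By the Hilbert space central limit theorem,
$$u_1,u_2\to\mu_P\ \text{ in probability},\qquad\sqrt{n_e}\,(u_2-u_1)\to G+h\delta\ \text{ in law}.$$
After a random permutation, the same holds with $h=0$, conditionally on the pooled sample and in probability. Indeed, finite-dimensional projections obey the central limit theorem for sampling without replacement. Tightness holds because the pooled empirical covariance converges in trace norm.

Now take inner products at $\hat\gamma$. We have $\bar K_X=\|u_1\|^2+(\|u_1\|^2-1)/(n_1-1)$, and likewise for $\bar K_Y$. Hence $n_e$ times the MMD statistic is $n_e\|u_2-u_1\|^2+a-1+o_P(1)$. By (2), $n_e$ times the angular statistic is
$$n_e\big(\|u_1\|^2\|u_2-u_1\|^2-\langle u_1,u_2-u_1\rangle^2\big)+\mathbb E\mu_P(X)^2-a+o_P(1).$$
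Also $\sqrt{n_e}\,(\bar K_Y-\bar K_X)=\sqrt{n_e}\,\langle u_1+u_2,u_2-u_1\rangle+o(1)$.

These expansions also hold after permutation. In each case the limit is a fixed increasing function of $\|\Pi(G+h\delta)\|^2$. If $\Pi\Gamma\Pi=0$, the power tends to $1$ for every $h>0$ and the cost is $0$. Otherwise the limit laws are continuous and the null quantile is unique. The power then tends to
$$\mathbb P\big(\|\Pi(G+h\delta)\|^2>q\big),$$
where $q$ is the $(1-\alpha)$-quantile of $\|\Pi G\|^2$.

The argument applies unchanged to a deterministic bandwidth. For the mean test, $n_e$ times the statistic is $n_e|\bar Y-\bar X|^2-\operatorname{tr}\Sigma+o_P(1)$, and the same argument applies in $\mathbb R^d$.

**Step 2: A Gaussian calculation.** Drop $\Pi$ from the notation and rescale so that $\|\Gamma\|_{\rm F}=1$. With $\eta=h^2\|\delta\|^2$,
$$\|G+h\delta\|^2=\|G\|^2+\eta+2h\langle G,\delta\rangle .$$
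The first term has variance $2$, and the last has variance at most $4\eta\|\Gamma\|_{\rm op}\le4\eta$. By Chebyshev's inequality, the power is at least $\beta$ once $\eta\ge C$.

Let $\lambda_j$ be the eigenvalues of $\Gamma$. The characteristic function of $\|G\|^2$ has modulus
$$\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(1+4t^2)^{-1/4}.$$
By Esseen's concentration inequality, $\|G\|^2$ falls in any interval of length $\varepsilon$ with probability at most $C\sqrt\varepsilon$. The power is thus at most $\alpha+C\sqrt\varepsilon+(\eta+2\sqrt\eta)/\varepsilon$. For a suitable $\varepsilon$, this is less than $\beta$ whenever $\eta\le c$.

Finally, suppose that $\|\Gamma\|_{\rm op}\to0$. Then $\|G\|^2-\operatorname{tr}\Gamma\to\mathcal N(0,2)$ by Lyapunov's theorem, and the cross term vanishes. The power converges to $\Phi(\eta/\sqrt2-\Phi^{-1}(1-\alpha))$, locally uniformly in $\eta$. This gives the stated constant. ∎

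## B. Proofs of the lemmas

### B.1 Proof of Lemma 3.1

Let $\omega\sim\mathcal N(0,\gamma I)$, and let $\varphi$ be the characteristic function of $P$. The element $\delta$ corresponds to $i\langle\omega,v\rangle\varphi(\omega)$. Hence $\langle\delta,\mu_P\rangle=0$,
$$a=\mathbb E|\varphi(\omega)|^2,\qquad\|\delta\|^2=\mathbb E\big[\langle\omega,v\rangle^2|\varphi(\omega)|^2\big].$$
Since $|\varphi|\le1$ and $\mathbb P(|\langle\omega,v\rangle|\le s\sqrt\gamma)\le s$,
$$\frac{\|\delta\|^2}\gamma=\int_0^\infty2s\,\mathbb E\big[|\varphi(\omega)|^2\mathbf 1_{|\langle\omega,v\rangle|>s\sqrt\gamma}\big]\,ds\ge\int_0^a2s(a-s)\,ds=\frac{a^3}3 .$$
Differentiating the kernel gives $\|\delta\|^2=\gamma\,\mathbb E[k(X,X')(1-\gamma\langle v,X-X'\rangle^2)]\le\gamma a$.

For the last bound, assume $\mathbb EX=0$. Let $g(\xi)=(2\gamma/\pi)^{d/4}\mathrm e^{-\gamma|\xi|^2}$ and $f=g*P$. As a function of $\xi$, the product $g(\xi-x)g(\xi-y)$ is $k(x,y)$ times the density of $\mathcal N(\frac{x+y}2,\frac I{4\gamma})$. Consequently $\int f^2=a$, $\int(\partial_vf)^2=\|\delta\|^2$, and
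$$4\int\langle v,\xi\rangle^2f^2=\frac a\gamma+\mathbb E\big[k(X,X')\langle v,X+X'\rangle^2\big]\le\frac a\gamma+4\,\mathbb E\big[\mu_P(X)\langle v,X\rangle^2\big].$$
Since $\mu_P\le\sqrt a$ pointwise, the right side is at most $a/\gamma+4\sqrt a\,\|\Sigma\|_{\rm op}$. We conclude by Heisenberg's inequality,
$$\Big(\int f^2\Big)^2\le4\int(\partial_vf)^2\int\langle v,\xi\rangle^2f^2 .\qquad∎$$

### B.2 Proof of Lemma 3.2

We identify a kernel with its integral operator, and use the following form of Schur's inequality. *If $L$ and $W$ are continuous positive semi-definite kernels and $W(x,x)\le1$, then their pointwise product satisfies $\|LW\|\le\|L\|$ in both norms.* For $\|\cdot\|_{\rm F}$, this follows from $|W|\le1$. For $\|\cdot\|_{\rm op}$, write $W=\sum_le_l\otimes e_l$. Then
$$\langle f,(LW)f\rangle=\sum_l\langle fe_l,L(fe_l)\rangle\le\|L\|_{\rm op}\|f\|^2 .$$

Let $K$ be the operator with kernel $k$ on $L^2(P)$. It has the same non-zero eigenvalues as $A=\mathbb E[k(X,\cdot)\otimes k(X,\cdot)]$. Those of $\Gamma$ are the eigenvalues of the compression of $K$ to the centered functions. Those of $\Gamma^\circ=\Pi^\circ A\Pi^\circ$ are the eigenvalues of $K^\circ=K-\mu_P\otimes\mu_P/a$, which annihilates constants.

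**(i)** Assume $\mathbb EX=0$. Then
$$k(x,y)=w(x)w(y)+\gamma\langle x,y\rangle W_*(x,y),\qquad W_*(x,y)=w(x)w(y)\sum_{j\ge0}\frac{(\gamma\langle x,y\rangle)^j}{(j+1)!}.\tag{6}$$
The kernel $W_*$ is positive semi-definite. Its diagonal is $(1-\mathrm e^{-s})/s\le1$, where $s=\gamma|x|^2$. The linear kernel has the same non-zero eigenvalues as $\Sigma$, so
$$\|K-w\otimes w\|\le\gamma\|\Sigma\|.\tag{7}$$
Compressing to the centered functions gives $\|\Gamma\|\le V+\gamma\|\Sigma\|$.

Since $w$ is a unit vector of $\mathcal H$, we have $\|\Gamma\|\ge\langle w,\Gamma w\rangle=V$. Finally, $\|\Gamma\|^2\le\|K\|_{\rm F}^2=\mathbb E\,k(X,X')^2\le a$, and $\|\Gamma\|\le\operatorname{tr}\Gamma=1-a\le\gamma\operatorname{tr}\Sigma$.

**Identity (3).** Put $S_1=|x-x'|^2+|y-y'|^2$ and $S_2=|x-y'|^2+|x'-y|^2$. Then $S_2-S_1=2\langle x-y,x'-y'\rangle$ and $D_\gamma=\mathrm e^{-\gamma S_1/2}-\mathrm e^{-\gamma S_2/2}$. So (3) holds with
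$$W_\gamma=\int_0^1\exp\big(-\tfrac\gamma2(tS_1+(1-t)S_2)\big)\,dt,$$
which lies in $(0,1]$ and is non-increasing in $\gamma$. With $s=(x+y)/\sqrt2$ and $u=(x-y)/\sqrt2$,
$$W_\gamma=k_\gamma(s,s')\,\mathrm e^{-\gamma(|u|^2+|u'|^2)/2}\,\frac{\sinh(\gamma\langle u,u'\rangle)}{\gamma\langle u,u'\rangle}.$$
This is a product of positive semi-definite kernels.

**(ii)** On $L^2(P\otimes P)$, the kernel $\langle x-y,x'-y'\rangle$ has the non-zero eigenvalues of $2\Sigma$. By (3), $\|D_\gamma\|\le2\gamma\|\Sigma\|$.

The operator $D_\gamma$ equals $2K\otimes K$ on antisymmetric functions and $0$ on symmetric ones. For centered $f$, put $F(x,y)=(f(x)-f(y))/\sqrt2$. The map $f\mapsto F$ is an isometry, and
$$\langle F,D_\gamma F\rangle=2\big(a\langle f,Kf\rangle-\langle f,K1\rangle^2\big)=2a\langle f,K^\circ f\rangle .$$
Hence $2a\|\Gamma^\circ\|\le\|D_\gamma\|$, which proves (ii).

**(iii)** By (3), $|D_\gamma|/\gamma\le|D_{\gamma'}|/\gamma'$ pointwise. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$ at $\gamma'$. Those of $D_{\gamma'}$ are $2\lambda_i\lambda_j$ for $i<j$. Using $\sum_i\lambda_i^2\le1$ and Cauchy interlacing,
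$$\|D_{\gamma'}\|_{\rm F}^2\le4\sum_{j\ge2}\lambda_j^2\le4\|\Gamma_{\gamma'}\|_{\rm F}^2 .$$
We combine these bounds with $2a\|\Gamma^\circ\|_{\rm F}\le\|D_\gamma\|_{\rm F}$, whose proof used no moment. ∎

## C. Proofs of the efficiency theorems

By (1), Lemma 3.1 and Proposition 2.1, the MMD and angular tests both satisfy
$$\mathrm{eff}\asymp\frac{\gamma\|\Sigma\|_{\rm F}}{\|\Pi\Gamma\Pi\|_{\rm F}},\qquad\mathrm{eff}^B\asymp\frac{\gamma\|\Sigma\|_{\rm op}}{\|\Pi\Gamma\Pi\|_{\rm op}}.\tag{8}$$
Put $t=\gamma\|\Sigma\|_{\rm op}$ and $\lambda=\|\Pi\Gamma\Pi\|_{\rm op}$, so that $\lambda\le\sqrt a$. If $\lambda\le\kappa t$, the last bound of Lemma 3.1 gives
$$\mathrm{eff}^B\ge\frac{a^2t}{a\lambda+4\sqrt a\,t\lambda}\ge\frac a{\kappa+4}.\tag{9}$$

### C.1 Proof of Theorem 3.1

Insert Lemma 3.2(i) into (8), recalling that $\gamma=2/m$. This gives the two equivalences and the bound on $\mathrm{eff}_{\rm MMD}$. The bound on $\mathrm{eff}^B_{\rm MMD}$ is (9) with $\kappa=d$. The orders are attained by Proposition 4.2 with $Z\sim\mathcal N(0,I_d)$. ∎

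### C.2 Proof of Theorem 3.2

**(i)** The first bound follows from (8) and Lemma 3.2(ii). Taking $\kappa=1/a$ in (9) gives
$$\mathrm{eff}^B_{\rm ang}\ge\frac{a^2}{1+4a}\ge\frac1{4\mathrm e^2+8\mathrm e}>\frac1{52}.$$
Also $\mathrm{eff}^B_{\rm ang}\ge\mathrm{eff}^B_{\rm MMD}$, because $\Pi^\circ\delta=\delta$ and $\|\Gamma^\circ\|_{\rm op}\le\|\Gamma\|_{\rm op}$.

**(iii)** By Lemma 3.1, the angular test costs at most $C\|\Gamma^\circ\|_{\rm F}/\gamma$. By the same lemma, the MMD test at $\gamma'\le\gamma$ costs at least $c\|\Gamma_{\gamma'}\|_{\rm F}/\gamma'$. Apply Lemma 3.2(iii).

**(iv)** The bounds of (i) and (iii) follow as above, using Proposition 2.1 at level $\alpha/2$. For a general path, one of the projections $\Pi\in\{\Pi^\circ,I-\Pi^\circ\}$ has $\|\Pi\delta\|^2\ge\|\delta\|^2/2$. Both have $\|\Pi\Gamma\Pi\|_{\rm F}\le\|\Gamma\|_{\rm F}$, so Proposition 2.1 gives the last claim.

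**(ii), lower bound.** Center $P$ and, with $W_*$ from (6), define $\tau\in[0,1]$ by
$$\tau^2=\frac{\mathbb E[\langle X,X'\rangle^2W_*(X,X')^2]}{\mathbb E\langle X,X'\rangle^2}.$$
Then $\|K-w\otimes w\|_{\rm F}=\tau\gamma\|\Sigma\|_{\rm F}$.

If $B$ is the compression of $A$ to a hyperplane, interlacing gives
$$0\le\|B\|_{\rm F}^2-\sum_{j\ge2}\lambda_j(A)^2\le\|B\|_{\rm op}^2 .$$
The compression to $\mu_P^\perp$ is $\Gamma^\circ$. The compression to $w^\perp$ has the non-zero eigenvalues of $K-w\otimes w$. Both have operator norm at most $t/a$, by Lemma 3.2(ii) and (7). Under (4), it follows that
$$\|\Gamma^\circ\|_{\rm F}=(\tau+o(1))\,\gamma\|\Sigma\|_{\rm F}.\tag{10}$$

Suppose that $t\to0$ and $\liminf\tau>0$. Then $\|\Gamma^\circ\|_{\rm op}/\|\Gamma^\circ\|_{\rm F}\to0$, and $\|\delta\|^2=(1+o(1))\gamma a$ by Lemma 3.1. The second part of Proposition 2.1 applies to both tests and yields
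$$\mathrm{eff}_{\rm ang}=(1+o(1))\,a/\tau.\tag{11}$$

Now take any subsequence along which $\mathrm{eff}_{\rm ang}$ is bounded. By (8), $\gamma\|\Sigma\|_{\rm F}=O(\|\Gamma^\circ\|_{\rm F})=O(1)$. Then (4) gives $t\to0$, and (10) gives $\liminf\tau>0$. So (11) applies, and $a/\tau\ge1/(2\mathrm e)$.

**(ii), sharpness.** Fix a small $\varepsilon>0$, and put $r=\lceil1/\varepsilon\rceil$ and $p=2^{-1/2}+\varepsilon$. Let $E_r$ be the projection onto the first $r$ coordinates of $\mathbb R^d$. Consider
$$P=p\,\mathcal N\Big(0,\frac Id\Big)+\varepsilon\,\mathcal N\Big(0,\frac{\varepsilon E_r}r\Big)+(1-p-\varepsilon)\,\mathcal N\Big(0,\frac I{\varepsilon d}\Big).$$
Assumption 2.1 holds, since $|X-X'|^2$ has a positive density on $(0,\infty)$.

Let $d\to\infty$. Pairs from the first component have probability $p^2>1/2$, and their squared distance tends to $2$. Thus $m\to2$ and $\gamma\to1$. Moreover,
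$$\limsup a\le\frac{p^2}{\mathrm e}+2\varepsilon+\mathrm e^{-1/(2\varepsilon)},\qquad\|\Sigma\|_{\rm op}\to\frac{\varepsilon^2}r,\qquad\|\Sigma\|_{\rm F}^2\to\frac{\varepsilon^4}r .$$
Let $Z$ follow the second component, so that $\varepsilon^2\,\mathbb E\langle Z,Z'\rangle^2=\varepsilon^4/r$. Keeping only pairs from this component, and evaluating $W_*$ at $\gamma=1$,
$$\liminf\tau^2\ge\mathbb E[\langle Z,Z'\rangle^2W_*(Z,Z')^2]\,/\,\mathbb E\langle Z,Z'\rangle^2 .$$

As $\varepsilon\to0$, we have $W_*(Z,Z')\to1$ in probability, while $\langle Z,Z'\rangle^2/\mathbb E\langle Z,Z'\rangle^2$ stays bounded in $L^2$. So the right side tends to $1$. Letting $\varepsilon\to0$ with $d$ growing fast enough, we obtain (4), $t\to0$, $\tau\to1$ and $a\to1/(2\mathrm e)$. We conclude by (11). ∎

## D. Proof of Theorem 3.3

Here $\gamma$ ranges over $(0,\infty]$. We set $s=\rho^2+|\Delta|^2$ in case (i) and $s=\|\Sigma\|_{\rm F}+|\Delta|^2$ in case (ii). The hypothesis then reads $n\ge Cs/|\Delta|^2$.

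We use finitely many bounds in expectation. By Markov's inequality, after enlarging the constants, they and the event of Step 1 hold together with probability at least $\beta$.

**A maximal inequality.** Call a family $(f_\gamma)$ *monotone with envelope $F$* if it is a signed sum of at most eight families, each continuous and non-increasing in $\gamma$, with values in $[0,F]$. Each of these has nested subgraphs, and is thus a VC class of dimension at most one.

For such families and i.i.d. variables $Z_i$, the maximal inequalities for VC classes (Nolan and Pollard, 1987; Chen and Kato, 2020, Section 5) give
$$\mathbb E\sup_\gamma\Big|\frac1n\sum_{i\le n}f_\gamma(Z_i)-\mathbb Ef_\gamma\Big|\le\frac{C\|F\|_{L^2}}{\sqrt n},\qquad\mathbb E\sup_\gamma|R_n(f_\gamma)|\le\frac{C\|F\|_{L^2}}n.\tag{12}$$
In the second bound, $f_\gamma$ is a symmetric function of two variables, and $R_n$ is the degenerate part in the Hoeffding decomposition of its U-statistic. In particular, the whole U-statistic is uniformly within $C\|F\|_{L^2}/\sqrt n$ of its mean, in expectation.

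We apply (12) to the pairs $Z_i=(X_i,Y_i)$, $i\le n$. The kernel is $f_\gamma=D_\gamma$ for the angular test. For the MMD test it is
$$f_\gamma=k_\gamma(x,x')+k_\gamma(y,y')-k_\gamma(x,y')-k_\gamma(x',y).$$
The full statistic $U_\gamma$ is the average of the paired U-statistic over all reorderings of the two samples. By convexity, bounds on expected suprema pass from the paired statistic to $U_\gamma$. The same applies to the within-sample and between-sample averages of $k_\gamma$.

**Step 1: The bandwidth.** By the definition of $H$, the average of $k_{\hat\gamma}$ over pooled pairs is at least $1/(2\mathrm e)$. For fixed $\gamma$, this average is a convex combination of three averages. Their means are $a_\gamma$, $a_\gamma$ and $\langle\mu_P,\mu_Q\rangle\le a_\gamma$, where $a_\gamma=\|\mu_P\|^2=\|\mu_Q\|^2$. By (12),
$$a_{\hat\gamma}\ge\frac1{2\mathrm e}-\frac C{\sqrt n}\ge\frac16 .$$

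For $n\ge C$, with probability as close to $1$ as we wish, at least $72\%$ of each sample lies in the ball of radius $\rho$ or in its translate. At least half of the pairs are then within distance $2\rho+|\Delta|$, so
$$\hat\gamma\ge\gamma_0:=2/(2\rho+|\Delta|)^2 .$$

**Step 2: The mean.** Suppose that $a_\gamma\ge1/6$ and $\gamma<\infty$. With $\omega$ and $\varphi$ as in Appendix B.1,
$$\|\mu_P-\mu_Q\|^2=4\,\mathbb E\big[|\varphi(\omega)|^2\sin^2(\langle\omega,\Delta\rangle/2)\big].$$
Put $\sigma^2=\gamma|\Delta|^2$. The variable $\langle\omega,\Delta\rangle\sim\mathcal N(0,\sigma^2)$ lies within $\eta$ of $2\pi\mathbb Z$ with probability at most $C\eta(1+1/\sigma)$. This is at most $1/12$ for $\eta=c\min(1,\sigma)$.

The complementary event contributes at least $1/12$ to $\mathbb E|\varphi(\omega)|^2$, so $\|\mu_P-\mu_Q\|^2\ge c\min(1,\sigma^2)$. For the angular test, since $\langle\mu_P,\mu_Q\rangle\ge0$, the mean is
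$$a_\gamma^2-\langle\mu_P,\mu_Q\rangle^2\ge a_\gamma\|\mu_P-\mu_Q\|^2/2 .$$
For both tests we obtain
$$\mathbb EU_\gamma\ge c\min(1,\gamma|\Delta|^2).\tag{13}$$
This extends to $\gamma=\infty$ by a limit, since $a_\gamma$ is non-increasing.

**Step 3: The fluctuations.** The family $f_\gamma$ is monotone with envelope $1$. Hence
$$\sup_\gamma|U_\gamma-\mathbb EU_\gamma|\le C/\sqrt n.\tag{14}$$

For $\gamma_0\le\gamma<\infty$ we need a finer bound. The family $f_\gamma/\gamma$ is monotone with an envelope of $L^2$ norm at most $Cs$. In case (i), take the envelope $1/\gamma_0$. In case (ii), by (3), take $|\langle x-y,x'-y'\rangle|$, whose norm is $\|2\Sigma+\Delta\Delta^\top\|_{\rm F}$.

Let $g=\mu_Q-\mu_P$. The first Hoeffding projection $\mathbb Ef_\gamma(z,Z')$ is $g(y)-g(x)$ for the MMD test. For the angular test it is $\mu_P(x)g(y)-g(x)\mu_P(y)$. As in the proof of (3),
$$\frac{k_\gamma(x,X'+\Delta)-k_\gamma(x,X')}\gamma=\ell\,\tilde W_\gamma,\qquad\ell=\langle\Delta,x-X'\rangle-\frac{|\Delta|^2}2,$$
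where $\tilde W_\gamma\in(0,1]$ is non-increasing in $\gamma$. Splitting $\ell$ into its positive and negative parts shows that $g/\gamma$ is monotone with envelope $F(x)=\mathbb E_{X'}[|\ell|\tilde W_{\gamma_0}]$. We bound $F$ in each case.

- In case (i), $k_{\gamma_0}$ is $\sqrt{\gamma_0}$-Lipschitz in each variable, so $F\le|\Delta|/\sqrt{\gamma_0}$.
- In case (ii), $F\le\mathbb E_{X'}|\ell|$. Its norms in $L^2(P)$ and $L^2(Q)$ are thus at most $(2\Delta^\top\Sigma\Delta)^{1/2}+|\Delta|^2/2$.

Both bounds are at most $C|\Delta|\sqrt s$. Multiplication by $\mu_P$, which lies in $[0,1]$ and is non-increasing in $\gamma$, preserves monotonicity and the envelope. Applying (12) to the linear and degenerate parts separately,
$$\sup_{\gamma_0\le\gamma<\infty}\frac{|U_\gamma-\mathbb EU_\gamma|}\gamma\le C\Big(|\Delta|\sqrt{\frac sn}+\frac sn\Big).\tag{15}$$

**Step 4: The threshold.** We follow the two-moment method of Kim et al. (2022). Condition on the pooled sample, which fixes $\hat\gamma$.

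The statistic is an average, over quadruples with two indices in each sample, of terms $p_1-(p_2+p_3)/2$. Here $p_1,p_2,p_3$ correspond to the three ways of splitting four points into two pairs. Each is the product (angular test) or the sum (MMD test) of the two kernel values.

Averaging such a term over the orderings of any three of its arguments gives zero. Under a random permutation the terms are therefore centered, and two terms sharing at most one index are uncorrelated. The proportion of pairs of terms sharing at least two indices is at most $C/n^2$. Let $M$ be the mean square of a term under permutation. By Chebyshev's inequality, the threshold $\hat q$ is at most $C\sqrt M/n$.

We always have $M\le4$. In case (i), this gives $\sqrt M\le C\hat\gamma s$, because $\hat\gamma\ge\gamma_0$. In case (ii), (3) bounds $M$ by $\hat\gamma^2$ times the average of $\langle\xi_1-\xi_2,\xi_3-\xi_4\rangle^2$ over quadruples of pooled observations with distinct indices. That average has expectation at most $(2\|\Sigma\|_{\rm F}+|\Delta|^2)^2$. In both cases,
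$$\hat q\le C\min(1,\hat\gamma s)/n.\tag{16}$$

**Step 5: Conclusion.** If $\hat\gamma|\Delta|^2\ge1$, then (13), (14) and (16) give $U_{\hat\gamma}-\hat q\ge c-C/\sqrt n>0$. Otherwise (13), (15) and (16) give
$$\frac{U_{\hat\gamma}-\hat q}{\hat\gamma}\ge c|\Delta|^2-C\Big(|\Delta|\sqrt{\frac sn}+\frac sn\Big).$$
This is positive when $n$ is a large enough multiple of $s/|\Delta|^2$. ∎

## E. Proofs for Section 4

We use two inequalities of Carbery and Wright (2001). For a non-zero polynomial $p$ of degree at most two in a log-concave vector,
$$\mathbb P(|p|\le\varepsilon\,\mathbb E|p|)\le C\sqrt\varepsilon,\qquad\|p\|_{L^4}\le C\|p\|_{L^2}.\tag{17}$$
In both propositions, unless $P$ is a point mass, $|X-X'|^2$ has no atom and its support is an interval. So Assumption 2.1 holds.

### E.1 Proof of Proposition 4.1

Center $P$. By (17) and Markov's inequality, $m\asymp\operatorname{tr}\Sigma$. Put $s=|X|^2/m$, so that $\mathbb Es\le C$ and $V=\operatorname{Var}\mathrm e^{-s}\le\operatorname{Var}s$.

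Conversely, for every $L>0$,
$$2V\ge\mathrm e^{-2L}\,\mathbb E\big[(s-s')^2\mathbf 1_{\max(s,s')\le L}\big].$$
By the Cauchy–Schwarz inequality, Markov's inequality and (17), the event $\max(s,s')>L$ contributes at most $CL^{-1/2}\,\mathbb E(s-s')^2$ to $\mathbb E(s-s')^2$. A large constant $L$ thus gives $V\asymp\operatorname{Var}s$, that is,
$$mV\asymp\operatorname{Var}|X|^2\,/\operatorname{tr}\Sigma .$$
By Theorem 3.1, the bound $\mathrm{eff}^B_{\rm MMD}\ge c$ is therefore equivalent to
$$\operatorname{Var}|X|^2\le C\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma.\tag{18}$$

For $\Sigma=I$, this is (5). Conversely, assume (5). Write $|X|^2=\sum_i\sigma_iZ_i^2$, where the $\sigma_i$ are the non-zero eigenvalues of $\Sigma$ and $Z$ is centered and log-concave with identity covariance. Then
$$|X|^2=\int_0^{\|\Sigma\|_{\rm op}}\sum_{i:\sigma_i>u}Z_i^2\,du .$$
Apply (5) to the marginals of $Z$, then the Minkowski and Cauchy–Schwarz inequalities:
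$$(\operatorname{Var}|X|^2)^{1/2}\le C\int_0^{\|\Sigma\|_{\rm op}}\#\{i:\sigma_i>u\}^{1/2}\,du\le C(\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma)^{1/2}.$$
This is (18). The Pitman bound follows from Theorem 3.1, since $\|\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm F}$. ∎

### E.2 Proof of Proposition 4.2

Rescale so that $\mathbb E|Z|^2=1$. Since $\|\Sigma\|_{\rm F}^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$, condition (4) forces both norms of $\Sigma$ to tend to $0$. Hence $\langle Z,Z'\rangle\to0$ and, by (18), $|Z|^2\to1$, both in probability. So $|X-X'|^2\to R^2+R'^2$ in law.

Every subsequence has a further subsequence along which $m$ converges to some $m_0\in(0,\infty)$, and it is enough to argue along the latter. Put $s=R^2/m_0$. Then
$$V\to\operatorname{Var}\mathrm e^{-s},\qquad a\to(\mathbb E\,\mathrm e^{-s})^2\ge1/(2\mathrm e).$$
If $R$ is not constant, the limit of $V$ is positive. The two equivalences of Theorem 3.1 then give the claims about the MMD test.

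Next, $W_*(X,X')-\mathrm e^{-s-s'}\to0$ in probability. By (17) and independence, the variables $R^2R'^2\langle Z,Z'\rangle^2/\mathbb E\langle Z,Z'\rangle^2$ are uniformly integrable. Therefore $\tau\to\mathbb E[s\mathrm e^{-2s}]/\mathbb Es>0$, and (11) gives
$$\mathrm{eff}_{\rm ang}\to\frac{\mathbb Es\,(\mathbb E\,\mathrm e^{-s})^2}{\mathbb E[s\,\mathrm e^{-2s}]}.$$
This equals $1$ if $s$ is constant. Suppose now that $s$ is not constant, and put $b=\mathbb Es$.

If $b>1$, the numerator exceeds $1/(2\mathrm e)$. The denominator is at most $\max_{u\geq0}u\mathrm e^{-2u}=1/(2\mathrm e)$, so the limit exceeds $1$.

If $b\le1$, put $x=s-b$. Since $x\coth(x/2)\ge2>b$,
$$x(1-\mathrm e^{-2x})\ge b(1-\mathrm e^{-x})^2,$$
with strict inequality for $x\ne0$. This rearranges to $s\mathrm e^{-2x}\le x-b+2b\mathrm e^{-x}$. Taking expectations,
$$\mathbb E[s\mathrm e^{-2x}]<b\,(2\,\mathbb E\,\mathrm e^{-x}-1)\le b\,(\mathbb E\,\mathrm e^{-x})^2 .$$
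Multiplying by $\mathrm e^{-2b}$ shows that the limit again exceeds $1$. ∎
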